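# A Short Proof of the Error Bounds for Approximate Value Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Boutilier and Dearden's guarantees for approximate structured value iteration on finite discounted Markov decision processes, assuming that pruning never shrinks a range of values. One chain of inequalities bounds both the distance from the optimal value function to the final ranges and the loss of any policy greedy for their midpoints. It also replaces the original factor $2\delta+\varepsilon$ by $\delta+\varepsilon$, where $\delta$ is the width of the widest final range and $\varepsilon>0$ is the stopping tolerance. If value error is instead measured from the midpoints, the original value bound holds for discount rates of at least $1/3$ and can fail below that.

## 1 Introduction

Markov decision processes (MDPs) described by many variables usually have too many states for a value function to be tabulated. Boutilier and Dearden [1] address this with *approximate structured value iteration* (ASVI), which stores a value function as a decision tree with a range of values at each leaf. Pruning keeps the tree small, and the algorithm halts once successive ranges come within $\varepsilon$ of each other. The structured approach is developed further in [2, 3], and ranges are carried over to decision diagrams in [8].

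The main result of [1] has three parts. The ranges contain the exact finite-horizon values. The algorithm terminates, at a linear rate. Finally, if the discount rate is $\beta$ and the final ranged function $V$ has ranges of width at most $\delta$, then $V$ and its induced policy $\pi$ satisfy

$$\|V^*-V\|\le\frac{\beta(2\delta+\varepsilon)}{1-\beta},\qquad \|V^*-V_\pi\|\le\frac{2\beta(2\delta+\varepsilon)}{1-\beta}. \tag{1}$$

These bounds are stated there without proof.

The simplest existing route we know is a reduction to exact value iteration.¹ If the last *two* trees have ranges of width at most $\delta$, then the exact iterates inside them differ by at most $2\delta+\varepsilon$, and the classical stopping theorem [6, Theorem 6.3.1] yields the constants in (1). But this does not prove the stated result. It adds a hypothesis on the next-to-last tree, and it concerns a policy greedy for an exact iterate, which ASVI never computes. Reaching the actual policy through the bound of Singh and Yee [7] costs a second factor of $1/(1-\beta)$.

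In this paper, we dispense with the reduction. The stopping test supplies a function $w$ that lies in the next-to-last ranges and close to the last ones. We show, by a single calculation, that both $V^*$ and $V_\pi$ are close to the Bellman backup of $w$. The calculation uses no exact iterates, no stopping theorem and no theorem on greedy policies.

Two ingredients are borrowed. Treating $V^*$ and $V_\pi$ as fixed points of two contractions that agree at one point is the device behind the stopping theorem in [6] and the residual bounds of Williams and Baird [9]. Propagating intervals through a monotone backup underlies [1] itself, as well as work on MDPs with uncertain parameters [4, 5]. Our contribution is the choice of comparison function, which lets the first device apply directly to ranges.

Section 2 fixes notation for MDPs, and Section 3 does so for ranged trees. In Section 4 we prove the three guarantees, and then examine their tightness and other ways of measuring value error. We close with a remark on what the proof uses.

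¹ We have not been able to consult the full texts of [2, 3], so our comparison is with [1] and with this standard route.

## 2 MDPs and Bellman Backups

An MDP has finite sets $S$ of states and $A$ of actions, transition probabilities $Pr(s,a,t)$, a reward function $R:S\to\mathbb R$ and a discount rate $0\le\beta<1$. Functions on $S$ are compared pointwise, and $\|\cdot\|$ is the supremum norm. For a function $f$, an action $a$ and a policy $\pi:S\to A$, define

$$(T_af)(s)=R(s)+\beta\sum_{t\in S}Pr(s,a,t)f(t),$$

$$(Tf)(s)=\max_{a\in A}(T_af)(s),\qquad (T_\pi f)(s)=(T_{\pi(s)}f)(s).$$

We call $\pi$ *greedy* for $f$ if $T_\pi f=Tf$. Exact value iteration computes $V^0=R$ and $V^{i+1}=TV^i$.

The only facts we import are the Bellman equations [6, Chapter 6]: the value $V_\pi$ of a policy and the optimal value $V^*$ satisfy $T_\pi V_\pi=V_\pi$ and $TV^*=V^*$.

Let $F$ be $T$ or $T_\pi$. By inspection, $F$ is monotone and $F(f+c)=Ff+\beta c$ for constants $c$. Applying $F$ to $g-\|f-g\|\le f\le g+\|f-g\|$ gives the usual contraction property

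$$\|Ff-Fg\|\le\beta\|f-g\|. \tag{2}$$

## 3 Ranged Value Trees

A *ranged value tree* $V$ assigns to each state $s$ the interval $[V^\downarrow(s),V^\uparrow(s)]$ that labels its leaf. We write $f\in V$ when $V^\downarrow\le f\le V^\uparrow$. The *span* of $V$ is $\|V^\uparrow-V^\downarrow\|$, and its *midpoint function* is $V^\leftrightarrow=(V^\downarrow+V^\uparrow)/2$. Every $f\in V$ is within $\mathit{span}(V)/2$ of $V^\leftrightarrow$.

The distance between two ranged functions is the largest gap, over all states, between their intervals. Since nearest points can be chosen separately at each state, this distance is

$$\|V-W\|=\min\{\|f-g\|:f\in V,\ g\in W\}.$$

This is the quantity in the stopping test of [1]. That paper does not separately define $\|V^*-V\|$ for ranged $V$, so we use the same distance, regarding $V^*$ as having one-point ranges. Section 4.2 treats the alternatives.

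Pruning replaces subtrees by leaves. It is *sound* if each state's new interval contains its old one. We assume soundness throughout, and nothing else about the pruning rule.

## 4 Policy Construction with Ranged Value Functions

### 4.1 The Algorithm and its Guarantees

ASVI obtains $\widetilde V^0$ by pruning the tree for $R$. Given $\widetilde V^i$, it forms the ranges $[T_a\widetilde V^{i\downarrow},T_a\widetilde V^{i\uparrow}]$ for each action $a$. It merges these by maximizing the lower and upper ends separately, which gives $[T\widetilde V^{i\downarrow},T\widetilde V^{i\uparrow}]$, and prunes the result to obtain $\widetilde V^{i+1}$. Since $T$ is monotone and pruning is sound,

$$f\in\widetilde V^i\quad\Longrightarrow\quad Tf\in\widetilde V^{i+1}. \tag{3}$$

The algorithm stops at the first $n\ge1$ for which

$$\|\widetilde V^n-\widetilde V^{n-1}\|\le\varepsilon. \tag{4}$$

It returns $\widetilde V^n$, and the *induced policy* is any policy greedy for the midpoint function of $\widetilde V^n$. The next three propositions correspond to those with the same numbers in [1].

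**Prop. 1** *For every $i$, $V^i\in\widetilde V^i$.*

*Proof.* We have $R\in\widetilde V^0$, and (3) is the induction step. ∎

**Prop. 2** *For every $n\ge1$,*

$$\|\widetilde V^n-\widetilde V^{n-1}\|\le\|V^n-V^{n-1}\|\le\beta^n\|R\|,$$

$$\|V^*-\widetilde V^n\|\le\|V^*-V^n\|\le\beta^n\|V^*-R\|.$$

*Hence, if $\varepsilon>0$, ASVI terminates, and does so no later than exact value iteration with the same tolerance.*

*Proof.* In each line, the first inequality follows from Prop. 1. The second follows by iterating (2), using $\|TR-R\|\le\beta\|R\|$ in the first line and $TV^*=V^*$ in the second. ∎

We now prove (1), with $\delta$ in place of $2\delta$.

**Prop. 3** *Suppose ASVI returns $V=\widetilde V^n$ and an induced policy $\pi$, and let $\delta=\mathit{span}(V)$. Then*

$$\|V^*-V\|\le E\quad\text{and}\quad\|V^*-V_\pi\|\le2E,\qquad\text{where } E=\frac{\beta(\delta+\varepsilon)}{1-\beta}.$$

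*Proof.* By (4), some $w\in\widetilde V^{n-1}$ is within $\varepsilon$ of a member of $V$. By (3), $Tw\in V$. So the midpoint function $m=V^\leftrightarrow$ satisfies

$$\|m-w\|\le\delta/2+\varepsilon,\qquad\|Tw-m\|\le\delta/2.$$

Let $(F,z)$ be either $(T,V^*)$ or $(T_\pi,V_\pi)$. In both cases $Fz=z$ and $Fm=Tm$, so by (2),

$$\begin{aligned}
\|z-Tw\|&\le\|Fz-Fm\|+\|Tm-Tw\|\\
&\le\beta\,(\|z-m\|+\|m-w\|)\\
&\le\beta\,(\|z-Tw\|+\delta+\varepsilon).
\end{aligned}$$

Thus $V^*$ and $V_\pi$ are both within $E$ of the single function $Tw\in V$, which gives both bounds. ∎

This completes the proof of the guarantees in [1].

### 4.2 Other Error Measures and Tightness

One might measure value error from the midpoint of each range, or from its farthest point, instead of its nearest point. Because $V^*$ is within $E$ of a member of $V$, Prop. 3 covers these cases too:

$$\|V^*-V^\leftrightarrow\|\le E+\delta/2,\qquad\max_{f\in V}\|V^*-f\|\le E+\delta. \tag{5}$$

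The value bound in (1) equals $E+\beta\delta/(1-\beta)$. It therefore holds for the midpoint when $\beta\ge1/3$, and for the farthest point when $\beta\ge1/2$.

The policy bound can also be refined. In the proof of Prop. 3, both choices of $z$ satisfy $\|z-Tm\|\le\beta\|z-m\|\le\beta(E+\delta/2)$. Hence

$$\|V^*-V_\pi\|\le2\beta(E+\delta/2). \tag{6}$$

One example shows that these estimates cannot be improved.

**Prop. 4** *For all $0<\beta<1$, $\delta\ge0$ and $\varepsilon>0$, there is a run of ASVI with final span $\delta$, and a choice of induced policy, for which $\|V^*-V\|=E$ and equality holds throughout (5) and (6).*

*Proof.* Put $\kappa=\delta/(2+2\beta)$ and $\theta=\varepsilon+\kappa+\delta/2$. A state $(x,\sigma)$ consists of a location $x\in\{d,p,q,g,b\}$ and a sign $\sigma=\pm1$. Its reward is $r(x)+\sigma\kappa$, with $r$ given in the table below.

There are two actions. From location $d$, the first leads to $(p,+1)$ and the second to $(q,-1)$. Elsewhere both actions preserve the sign and make the moves $p\to g$, $g\to g$, $q\to b$ and $b\to b$.

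| $x$ | $d$ | $p$ | $q$ | $g$ | $b$ |
|---|---|---|---|---|---|
| $r(x)$ | $0$ | $-\theta$ | $\theta$ | $\theta/\beta$ | $-\theta/\beta$ |
| $m(x)$ | $\beta\theta$ | $0$ | $0$ | $\theta/\beta+\theta$ | $-\theta/\beta-\theta$ |

Let the trees test the location first, and let pruning remove all tests of the sign. Then $\widetilde V^0$ has ranges $r(x)\pm\kappa$. The backup has ranges $m(x)+\sigma\kappa\pm\beta\kappa$, with $m$ as in the table, so $\widetilde V^1$ has ranges $m(x)\pm\delta/2$. Since $|m(x)-r(x)|\le\theta$, no gap exceeds $\theta-\kappa-\delta/2=\varepsilon$. ASVI therefore returns $V=\widetilde V^1$.

Under every policy, the value of $(p,+1)$ is

$$-\theta+\kappa+\frac{\beta}{1-\beta}\Big(\frac\theta\beta+\kappa\Big)=\frac{\beta\theta+\kappa}{1-\beta}=E+\frac\delta2,$$

and the value of $(q,-1)$ is its negative. The final range at $(p,+1)$ is $[-\delta/2,\delta/2]$, so all three value bounds are attained. Since $m(p)=m(q)$, both actions are greedy at $d$, and choosing the second loses $2\beta(E+\delta/2)$. ∎

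Taking $\delta>0$ shows that the value bound in (1) is false in general for the midpoint when $0<\beta<1/3$, and for the farthest point when $0<\beta<1/2$. Under those readings, no proof can avoid the restrictions on $\beta$ found above.² The policy bound does not depend on the reading and holds for all $0\le\beta<1$.

² The example also shows that $V$ in (1) must be the later of the two trees in the stopping test. With $\delta=0$, the earlier tree has error $\varepsilon/(1-\beta)$ at location $p$, which exceeds the bound.

## 5 Concluding Remarks

The proofs of Props. 1–3 use only that the initial ranges contain $R$, that backups carry each set of ranges into the next, and that backups are contractions. The shape of the trees plays no part. The same guarantees therefore hold for any representation of ranges, including decision diagrams, provided it starts from ranges containing $R$, satisfies (3) and stops according to (4).
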